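# The critical smoothing rate of the cross-entropy method for a given discrete optimization problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy (CE) method on $n$ bits, with smoothing parameters $\alpha_t$, is known to generate an optimal solution with probability 1 if $\sum_t\prod_{m\le t}(1-\alpha_m)^d$ diverges for $d=n$, and only if it diverges for $d=1$. We ask which exponent is right for a given problem. Suppose that ties are broken at random and that $t\alpha_t$ has a limit. For penalized packing, covering and travelling salesman problems with a unique optimum, and for almost all one-to-one objective functions, we show that the exponent is the largest Hamming distance from a strict local maximum to the optimum (or 1, if that distance is 0). In general the exponent need not be an integer, and it can depend on the fraction of candidates selected.

*Keywords:* Cross-entropy method; Discrete optimization; Smoothing sequence; Local maxima

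## 1. Introduction

The cross-entropy (CE) method [11] maximizes a function $S$ on $\{0,1\}^n$ by adapting a product distribution. Each iteration draws $N$ candidates, selects the best $N_{\rm b}<N$, and moves the parameters a fraction $\alpha_t$ of the way towards the mean of those selected. The same recursion is known as population-based incremental learning [7]. We call the algorithm *reliable* if, with probability 1, it generates an optimal solution at some iteration.

Let $R_t=\prod_{m=1}^t(1-\alpha_m)$. Costa, Jones and Kroese [1] proved that $\sum_tR_t=\infty$ is necessary for reliability and that $\sum_tR_t^n=\infty$ is sufficient. For $\alpha_t=c/(t+1)$, this leaves the whole range $1/n<c\le1$ undecided. Wu and Kolonko [14] extended the analysis to a more general sampling mechanism, again with reachability conditions that do not involve the objective function. The guarantees in [3,9] concern algorithms that reinforce the best solution found so far. Work that does exploit the objective function, such as [2,6] and the runtime analyses surveyed in [7], mainly treats a constant smoothing parameter, which is never reliable for the algorithm considered here. For decreasing parameters, the closest sharp results that we know are one-dimensional, and concern the two-armed bandit algorithm [8] and time-dependent Pólya urns [12].

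We ask what property of the objective function determines the correct exponent between 1 and $n$. For simulated annealing, Hajek [4] answered the corresponding question with a series test governed by the depth of the deepest non-global local optimum. To our knowledge, no counterpart has been given for the CE method.

Our main result is such a test, with *distance* in place of depth. Let $L$ be the largest Hamming distance from a strict local maximum to the set of optimal solutions, taken to be at least 1. Assume that ties are broken at random and that $t\alpha_t$ has a limit in $[0,\infty]$. We prove that
$$\text{the algorithm is reliable if and only if }\quad\sum_tR_t^L=\infty$$
for all packing and covering problems, and for all problems in which no two feasible solutions differ in a single bit. Here the optimum must be unique, and infeasible vectors receive the value $-\infty$, as in [1]. The test holds for every $N$ and $N_{\rm b}$. For the travelling salesman problem on $M\ge5$ cities, encoded by edges, it replaces the exponent $M(M-1)/2$ by the exact value $2M$.

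The same test holds for almost all one-to-one objective functions, for which $L$ is $n-1$ or $n-2$. It holds for every one-to-one objective function if $N_{\rm b}/N$ is sufficiently small and $\lim t\alpha_t\ne1$. However, no formula in terms of $S$ alone covers all problems: we construct objective functions whose critical exponent is $kN_{\rm b}/N$, for a given integer $k$, whenever this number exceeds 1.

Section 2 fixes the algorithm and the notation. Section 3 contains the results and their proofs, and Section 4 gives examples and open questions.

## 2. The CE algorithm and two measures of difficulty

Let $S:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ be non-constant. The feasible set is $\mathscr X=\{S>-\infty\}$, and $\mathscr X^*$ is the set of maximizers. For $\mathbf p\in[0,1]^n$, write $p_i(1)=p_i$, $p_i(0)=1-p_i$ and $f(\mathbf x;\mathbf p)=\prod_ip_i(x_i)$. The mass of a set $A$ is denoted by $f(A;\mathbf p)$, and $\mathbb E_{\mathbf p}$ is expectation over a vector $\mathbf X$ with this distribution.

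The inputs are a vector $\mathbf p_0\in(0,1)^n$, integers $1\le N_{\rm b}<N$, and a deterministic sequence $\alpha_t\in(0,1)$. We put $\rho=N_{\rm b}/N$, $R_0=1$ and $\Gamma_t=\sum_{m\le t}\alpha_m$.

**Algorithm 1** (*CE algorithm*). For $t=1,2,\dots$:

1. Draw $N$ independent candidates from $f(\cdot;\mathbf p_{t-1})$.
2. Rank them by $S$, breaking ties uniformly at random. The best $N_{\rm b}$ form the *elite*.
3. With $\mathbf w_t$ the mean of the elite, set
$$\mathbf p_t=(1-\alpha_t)\mathbf p_{t-1}+\alpha_t\mathbf w_t.\tag{1}$$

This is the algorithm of [1], run indefinitely and with the tie-breaking rule specified. Let $\mathscr F_t$ be the $\sigma$-algebra generated by the first $t$ iterations. By (1),
$$p_{t,i}(a)\ge p_{0,i}(a)R_t,\qquad a\in\{0,1\}.\tag{2}$$
We may exchange the symbols 0 and 1 in any position without affecting the analysis.

Two vectors are *neighbours* if they differ in one position. A *strict local maximum* is a vector that is strictly better than all its neighbours. Our first measure of difficulty is the largest Hamming distance $\ell$ from a strict local maximum to $\mathscr X^*$, with $\ell=0$ if there is no strict local maximum. Thus $L=\max\{1,\ell\}$. Since a strict local maximum has no optimal neighbour, $\ell\ne1$.

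For the second measure, let $\mathbf x^{i\leftarrow a}$ be $\mathbf x$ with its $i$th bit set to $a$. Given a target $\mathbf z$, call position $i$ *misleading at* $\mathbf x$ if
$$S(\mathbf x^{i\leftarrow z_i})<S(\mathbf x).$$
Let $D_{\mathbf z}$ be the largest number of positions that are misleading at a single vector, and let $D=\min_{\mathbf z\in\mathscr X^*}D_{\mathbf z}$. At a strict local maximum, every position that differs from $\mathbf z$ is misleading. Hence $\ell\le D\le n$.

We call the smoothing sequence *regular, with index $c$*, if $t\alpha_t\to c\in[0,\infty]$. All the example sequences in [1] have such a limit. For finite $c$ we have $R_t=t^{-c+o(1)}$, and for $c=\infty$ the product $R_t$ decays faster than any power. In particular, a regular sequence with $c<1$ satisfies
$$\sum_{t=1}^\infty\frac{\alpha_t^2}{R_t}<\infty.\tag{3}$$

## 3. Reliability results

Section 3.1 gives a necessary condition in terms of $\ell$ and a sufficient condition in terms of $D$. Section 3.2 contains the main result, and Sections 3.3 and 3.4 examine the role of $\rho$. We use standard martingale theory [13], including Lévy's conditional Borel–Cantelli lemma. That lemma shows that $\mathbf z$ is generated infinitely often, almost surely, on the event $\{\sum_tf(\mathbf z;\mathbf p_t)=\infty\}$. The letter $C$ denotes deterministic constants that do not depend on the iteration indices.

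We first express the mean update through a rank-based weight, as in [10]. Suppose that the first candidate equals $\mathbf x$ and that the other $N-1$ are drawn from $f(\cdot;\mathbf p)$. Define $W_{\mathbf p}(\mathbf x)$ as $1/\rho$ times the probability that the first candidate is elite. This is a non-decreasing function of $S(\mathbf x)$ and a polynomial in $\mathbf p$, with values in $[0,1/\rho]$. By symmetry, the expected fraction of the elite lying in a set $A$ is
$$\nu_{\mathbf p}(A)=\mathbb E_{\mathbf p}\big[W_{\mathbf p}(\mathbf X)\mathbf 1\{\mathbf X\in A\}\big].$$
In particular, $\mathbb E_{\mathbf p}W_{\mathbf p}(\mathbf X)=1$. Since the bits of $\mathbf X$ are independent, the expected fraction of the elite with bit $a$ in position $i$ is $p_i(a)(1+g_{i,a}(\mathbf p))$, where
$$g_{i,a}(\mathbf p)=\mathbb E_{\mathbf p}W_{\mathbf p}(\mathbf X^{i\leftarrow a})-1=\mathbb E_{\mathbf p}\big[W_{\mathbf p}(\mathbf X^{i\leftarrow a})-W_{\mathbf p}(\mathbf X)\big].\tag{4}$$
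Under (3), these growth rates describe the algorithm up to a bounded error, even on a logarithmic scale.

**Lemma 1.** *Assume (3). Fix $i$ and $a$, and write $\pi_t=p_{t,i}(a)$ and $g_t=g_{i,a}(\mathbf p_t)$. For $t\ge s$, define $e_{s,t}$ and $e'_{s,t}$ by*
$$\log\frac{\pi_t}{\pi_s}=\sum_{m=s+1}^t\alpha_mg_{m-1}+e_{s,t},\qquad \pi_t-\pi_s=\sum_{m=s+1}^t\alpha_m\pi_{m-1}g_{m-1}+e'_{s,t}.$$
*There is a deterministic sequence $\varepsilon_s\to0$ such that, for all large $s$,*
$$\mathbb E\Big[\sup_{t\ge s}\big(|e_{s,t}|+|e'_{s,t}|\big)\,\Big|\,\mathscr F_s\Big]\le\varepsilon_s.$$

**Proof.** Let $v_t$ be the fraction of the elite with bit $a$ in position $i$, and put
$$\xi_t=\pi_t/\pi_{t-1}-1=\alpha_t(v_t/\pi_{t-1}-1).$$
Then $\mathbb E[\xi_t\mid\mathscr F_{t-1}]=\alpha_tg_{t-1}$. Using $v_t^2\le v_t$, the bound $\mathbb E[v_t\mid\mathscr F_{t-1}]\le\pi_{t-1}/\rho$, and (2), we obtain
$$\mathbb E[\xi_t^2\mid\mathscr F_{t-1}]\le\alpha_t^2\Big(\frac1{\rho\pi_{t-1}}+1\Big)\le\frac{C\alpha_t^2}{R_t}.$$
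Let $\kappa_s=\sum_{t>s}C\alpha_t^2/R_t$. By Doob's inequality, the martingale $\sum_{m=s+1}^t(\xi_m-\alpha_mg_{m-1})$ has conditional expected maximum modulus at most $2\sqrt{\kappa_s}$. The same holds for $e'_{s,t}$, whose increments are those of this martingale multiplied by $\pi_{m-1}\le1$. For large $t$ we have $\xi_t\ge-\alpha_t\ge-1/2$, so $|\log(1+\xi_t)-\xi_t|\le\xi_t^2$. We may therefore take $\varepsilon_s=\kappa_s+4\sqrt{\kappa_s}$. □

### 3.1. Conditions that depend on the objective function

It is known that strict local maxima are stable points of the mean dynamics [2]. We show that the random algorithm can approach them at the fastest rate permitted by (2).

**Theorem 1** (*Necessary condition*). *For every objective function and every smoothing sequence, Algorithm 1 is reliable only if $\sum_tR_t^L=\infty$.*

**Proof.** Suppose that $\sum_tR_t^L<\infty$, so that $R_t\to0$. If $L=1$, we argue as in [1]. Take the zero vector to be non-optimal. The probability that no other vector is ever drawn is $\prod_t\prod_i(1-p_{0,i}R_{t-1})^N>0$.

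If $L\ge2$, take the zero vector to be a strict local maximum at distance $L$ from $\mathscr X^*$. Write $|\mathbf p|=\sum_ip_i$ and $Y_t=|\mathbf p_t|/R_t$. By (1),
$$Y_t-Y_{t-1}=\alpha_t|\mathbf w_t|/R_t\ge0.$$
Suppose that at most one of the $Nn$ bits drawn at iteration $t$ equals 1. Then at least $N-1\ge N_{\rm b}$ candidates are zero, and any other candidate is strictly worse, so $\mathbf w_t=\mathbf 0$. Hence
$$\mathbb P(\mathbf w_t\ne\mathbf 0\mid\mathscr F_{t-1})\le N^2|\mathbf p_{t-1}|^2.$$
Considering $\alpha_t\le1/2$ and $\alpha_t>1/2$ separately gives $\min\{1,n\alpha_t/R_t\}\le2n\alpha_t/R_{t-1}$. Put $K=Y_0+1$. On the event $\{Y_{t-1}\le K\}$, it follows that
$$\mathbb E\big[\min\{1,Y_t-Y_{t-1}\}\mid\mathscr F_{t-1}\big]\le2nN^2K^2\alpha_tR_{t-1}=C(R_{t-1}-R_t).\tag{5}$$

Let $G_s$ be the event that only the zero vector is drawn in the first $s$ iterations. It has positive probability, and on it $Y_s=Y_0$. Let $\tau$ be the first $t>s$ with $Y_t>K$. If $\tau<\infty$, then $\sum_{t=s+1}^\tau\min\{1,Y_t-Y_{t-1}\}\ge1$. Summing (5) therefore gives
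$$\mathbb P(\tau<\infty\mid G_s)\le CR_s.\tag{6}$$
Every optimal solution has at least $L$ ones. Given $G_s$, the probability of drawing one at some iteration $t$ with $s<t\le\tau$ is thus at most $N|\mathscr X^*|K^L\sum_{t\ge s}R_t^L$. For large $s$, this bound and the bound in (6) add up to less than 1. □

The sufficient condition uses $\log f(\mathbf z;\mathbf p)$ in the manner of the average Lyapunov functions of population dynamics [5].

**Theorem 2** (*Sufficient condition*). *Assume (3). For every objective function and every $\mathbf z$, with probability 1,*
$$\inf_t\,f(\mathbf z;\mathbf p_t)/R_t^{D_{\mathbf z}}>0.$$
*In particular, Algorithm 1 is reliable if (3) holds and $\sum_tR_t^D=\infty$.*

**Proof.** If position $i$ is not misleading at $\mathbf x$, then $W_{\mathbf p}(\mathbf x^{i\leftarrow z_i})-W_{\mathbf p}(\mathbf x)\ge0$. If it is misleading, this difference is at least $-W_{\mathbf p}(\mathbf x)$. Summing (4) over the positions gives, for every $\mathbf p$,
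$$\sum_{i=1}^ng_{i,z_i}(\mathbf p)\ge-D_{\mathbf z}\,\mathbb E_{\mathbf p}W_{\mathbf p}(\mathbf X)=-D_{\mathbf z}.$$
By Lemma 1, $\log f(\mathbf z;\mathbf p_t)+D_{\mathbf z}\Gamma_t$ is almost surely bounded below. The first assertion follows because $e^{-\Gamma_t}\ge R_t$. The second follows from the conditional Borel–Cantelli lemma. □

**Remark 1.** Without a restriction on the smoothing sequence, the exponent $n$ cannot be lowered for any problem with a unique optimum. Take the optimum to be $(1,\dots,1)$. Let $t_1=1$ and $t_{j+1}=t_j+\lceil2^{jn}/j^2\rceil$. Put $\alpha_t=1/2$ at the times $t_j$, and $\alpha_t=4^{-t}$ otherwise. Then $R_t$ is of order $2^{-j}$ for $t_j\le t<t_{j+1}$, so $\sum_tR_t^d$ diverges for all $d<n$ and converges for $d=n$.

As long as only the zero vector has been drawn at the times $t_j$, we have $p_{t,i}/R_t\le1+\sum_m4^{-m}2^m=2$. Given $G_s$, the probability of ever drawing either the optimum, or a non-zero vector at some time $t_j$, is therefore at most
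$$N2^n\sum_{t\ge s}R_t^n+2Nn\sum_{j:\,t_j>s}R_{t_j-1}.$$
This tends to zero as $s\to\infty$, so the algorithm is not reliable.

### 3.2. The exact exponent

Our main result identifies classes of problems for which the two conditions meet. We call $S$ a *packing problem* if changing a 1 to a 0 in a feasible solution always gives a feasible solution of strictly smaller value. A *covering problem* is defined in the same way, with 0 and 1 exchanged.

**Theorem 3.** *Let the smoothing sequence be regular. If $D=\ell$, then, for all $\mathbf p_0$, $N$ and $N_{\rm b}$, Algorithm 1 is reliable if and only if*
$$\sum_{t=1}^\infty\prod_{m=1}^t(1-\alpha_m)^L=\infty.\tag{7}$$
*The equality $D=\ell$ holds whenever the optimal solution is unique and either*

(a) *$S$ is a packing or covering problem, or*

(b) *no two feasible solutions are neighbours.*

**Proof.** We first verify that $D\le\ell$ in cases (a) and (b). Let $\mathbf z$ be the optimum. No position is misleading at an infeasible vector, so consider a feasible $\mathbf x$. In case (b), $\mathbf x$ is a strict local maximum, and so differs from $\mathbf z$ in at most $\ell$ positions.

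In case (a) it suffices to treat packing problems. Choose a feasible $\mathbf y\ge\mathbf x$ that is maximal in the componentwise order. Then $\mathbf y$ is a strict local maximum. Let $i$ be misleading at $\mathbf x$. If $x_i=1$, then $y_i=1$ and $z_i=0$. If $x_i=0$, then $z_i=1$, and $\mathbf x^{i\leftarrow1}$ must be infeasible, since it would otherwise be better than $\mathbf x$. Every vector below $\mathbf y$ is feasible, so $y_i=0$. In both cases $y_i\ne z_i$. Hence at most $\ell$ positions are misleading at $\mathbf x$.

Now assume that $D=\ell$. The necessity of (7) is Theorem 1. If (7) holds, the index satisfies $cL\le1$. If $c<1$, then (3) holds and Theorem 2 applies, since $D\le L$. There remains the case $c=L=1$. As $\ell\ne1$, we then have $D=0$, and we use a Laplace transform argument of the kind used for time-dependent urns (cf. [12]).

Choose $\mathbf z\in\mathscr X^*$ with $D_{\mathbf z}=0$. Fix $i$, let $\pi_t=p_{t,i}(z_i)$, and let $v_t$ be the fraction of the elite with bit $z_i$ in position $i$. By (4), $\mathbb E[v_t\mid\mathscr F_{t-1}]\ge\pi_{t-1}$. Thus $\pi_t$ is a bounded submartingale, with a limit $\pi_\infty$. It suffices to show that $\pi_\infty>0$ almost surely, for then $f(\mathbf z;\mathbf p_t)$ has a positive limit.

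For $\theta>0$, convexity gives $e^{-\theta\alpha_tv_t}\le1-v_t(1-e^{-\theta\alpha_t})$. Hence
$$\mathbb E[e^{-\theta\pi_t}\mid\mathscr F_{t-1}]\le\exp\big(-\pi_{t-1}[\theta(1-\alpha_t)+1-e^{-\theta\alpha_t}]\big).$$
The inequality $1-e^{-u}\ge u/(1+u)$ and the convexity of $1/(1+u)$ give
$$\theta(1-\alpha_t)+1-e^{-\theta\alpha_t}\ge\theta\Big(1-\alpha_t+\frac{\alpha_t}{1+\theta\alpha_t}\Big)\ge\frac{\theta}{1+\theta\alpha_t^2}.$$
With $\sigma_t=\sum_{m>t}\alpha_m^2$, it follows that $\exp(-\pi_t/(\varepsilon+\sigma_t))$ is a supermartingale for each $\varepsilon>0$. Its limit is 1 on $\{\pi_\infty=0\}$. Letting $\varepsilon\to0$, we obtain
$$\mathbb P(\pi_\infty=0\mid\mathscr F_t)\le\exp(-\pi_t/\sigma_t).\tag{8}$$

Now $\mathbb P(v_t>0\mid\mathscr F_{t-1})\ge\pi_{t-1}\ge\pi_0R_{t-1}$, so by (7) we have $v_t\ge1/N_{\rm b}$ infinitely often. At those times $\pi_t\ge\alpha_t/N_{\rm b}$. Also, $\alpha_t/\sigma_t\to1$ because $c=1$. The left-hand side of (8) therefore has lower limit at most $e^{-1/N_{\rm b}}<1$. By Lévy's zero–one law it converges to the indicator of $\{\pi_\infty=0\}$, so this event has probability zero. □

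The hypothesis $D=\ell$ also holds for a typical unconstrained problem.

**Corollary 1.** *Let $S$ be a uniformly random bijection from $\{0,1\}^n$ to $\{1,\dots,2^n\}$. As $n\to\infty$,*
$$\mathbb P(D=\ell=n-1)\to1-e^{-1},\qquad\mathbb P(D=\ell=n-2)\to e^{-1}.$$
*Thus, for a fraction of these functions that tends to 1, condition (7) characterizes reliability among all regular sequences.*

**Proof.** Let $n\ge4$. Only the ranking matters, so we may take the optimum to be $(1,\dots,1)$ and give the other vectors independent uniform values in $(0,1)$. A vector with $j$ ones has at most $n-j$ misleading positions.

The number of misleading positions at $\mathbf 0$ is uniform on $\{0,\dots,n\}$, so it exceeds $n-2$ with probability $2/(n+1)$. Let $A_i$ be the event that the $i$th unit vector beats its $n-1$ non-zero neighbours. The probability that $A_i$ occurs without this vector being a strict local maximum is $1/n-1/(n+1)$. Hence, outside an event of probability at most $3/(n+1)$, we have $D=\ell=n-1$ if some $A_i$ occurs, and $D\le n-2$ otherwise.

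Given the values $u_1,\dots,u_j$ of the first $j$ unit vectors, the probability of $A_1\cap\dots\cap A_j$ is
$$\prod_{i\le j}u_i^{n-j}\prod_{i<i'\le j}\min\{u_i,u_{i'}\}.$$
This lies between $\prod_iu_i^{n-1}$ and $\prod_iu_i^{n-j}$, so the unconditional probability lies between $n^{-j}$ and $(n-j+1)^{-j}$. Every factorial moment of the number of events $A_i$ that occur therefore tends to 1. This number is asymptotically Poisson with mean 1, and it vanishes with probability tending to $e^{-1}$.

Finally, let $Z$ count the strict local maxima with exactly two ones. Then $\mathbb EZ=\binom n2/(n+1)\to\infty$. Two vectors with two ones are not neighbours and have at most two neighbours in common, so both are counted with probability at most $(n-1)^{-2}$. Thus $\mathbb E[Z(Z-1)]\le(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z>0$, and hence $\ell\ge n-2$, with probability tending to 1. □

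### 3.3. Strong selection

When the elite fraction is small enough, the hypothesis $D=\ell$ can be dropped for one-to-one objective functions.

**Theorem 4.** *Let $S$ be one-to-one, let $\rho\le(12n)^{-(n+1)}$, and let the smoothing sequence be regular with index $c\ne1$. Then Algorithm 1 is reliable if and only if (7) holds.*

**Proof.** By Theorem 1, we need only prove sufficiency. Assume (7), so that $c<1$ and (3) holds. If $\Gamma_t$ is bounded, then $\inf_tR_t>0$ and (2) gives the result. Suppose therefore that $\Gamma_t\to\infty$. We show that, almost surely, there is a strict local maximum $\mathbf y$ with $f(\mathbf y;\mathbf p_t)\ge1/2$ for all large $t$. This suffices: by (2), the optimum $\mathbf z$ then satisfies, for large $t$,
$$f(\mathbf z;\mathbf p_t)\ge\tfrac12\prod_{i:\,y_i\ne z_i}p_{t,i}(z_i)\ge\tfrac12f(\mathbf z;\mathbf p_0)R_t^L.$$

Consider a set $A=\{S\ge\gamma\}$ of mass $\phi=f(A;\mathbf p)>0$. Given that the first candidate and $J$ others lie in $A$, the first is elite with probability $N_{\rm b}/\max\{N_{\rm b},1+J\}$. By convexity, the denominator is at most $N_{\rm b}+(N-N_{\rm b})J/(N-1)$. Since $\mathbb EJ=(N-1)\phi$, Jensen's inequality gives
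$$\nu_{\mathbf p}(A)\ge\frac{\phi}{\rho+(1-\rho)\phi}.\tag{9}$$
This bound holds for every $S$ and every $\rho$.

Define distributions $\mu_t$ by $\mu_0=f(\cdot;\mathbf p_0)$ and $\mu_t=(1-\alpha_t)\mu_{t-1}+\alpha_t\hat\nu_t$, where $\hat\nu_t$ is the empirical distribution of the elite at iteration $t$. By (1), $\mu_t$ has mean $\mathbf p_t$. Write $\nu_t=\nu_{\mathbf p_t}$ and $\delta=1/(6n)$.

Suppose that $\mu_t(A)\ge\delta$, and let $q_i$ be the $i$th marginal of $\mu_t(\cdot\mid A)$. Then $p_{t,i}(a)\ge\delta q_i(a)$. The mean of $\log f(\cdot;\mathbf p_t)$ under $\mu_t(\cdot\mid A)$ is therefore at least
$$\sum_{i,a}q_i(a)\log(\delta q_i(a))\ge n\log(\delta/2).$$
Thus $f(A;\mathbf p_t)\ge(\delta/2)^n$. The right-hand side of (9) is at least $1-\rho/\phi$, and $\rho\le(\delta/2)^{n+1}$, so
$$\mu_t(A)\ge\delta\quad\Longrightarrow\quad\nu_t(A)\ge1-\delta.\tag{10}$$

Put $\zeta_t=\hat\nu_t(A)-\nu_{t-1}(A)$. These are bounded martingale differences, so $\sum_t\alpha_t\zeta_t$ converges almost surely, and
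$$\mu_t(A)-\mu_{t-1}(A)=\alpha_t\big(\nu_{t-1}(A)-\mu_{t-1}(A)+\zeta_t\big).\tag{11}$$
Let $b_0=\mu_0(A)$ and $b_t=(1-\alpha_t)b_{t-1}+\alpha_t\nu_{t-1}(A)$. By Kronecker's lemma,
$$\mu_t(A)-b_t=R_t\sum_{m\le t}\alpha_m\zeta_m/R_m\to0.$$
If $\limsup_t\mu_t(A)>\delta$, there are $\eta\in(0,\delta)$ and $s$ such that $b_s\ge\delta+\eta$ and $|\mu_t(A)-b_t|\le\eta$ for all $t\ge s$. Induction using (10) then gives $b_t\ge\delta+\eta$ and $\nu_t(A)\ge1-\delta$ for all $t\ge s$. Hence, almost surely, each set $A=\{S\ge\gamma\}$ satisfies
$$\limsup_t\mu_t(A)\le\delta\qquad\text{or}\qquad\liminf_t\mu_t(A)\ge1-\delta.$$

The whole cube satisfies the second alternative. Let $\mathbf y$ be the best vector for which $\{S\ge S(\mathbf y)\}$ does so, and let $B=\{S>S(\mathbf y)\}$. Then $\limsup_t\mu_t(B)\le\delta$. For large $t$, it follows that $p_{t,i}(y_i)\ge\mu_t(\{\mathbf y\})\ge1-3\delta$, and so $f(\mathbf y;\mathbf p_t)\ge1-3n\delta=1/2$.

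It remains to exclude a neighbour $\mathbf y'=\mathbf y^{i\leftarrow a}$ in $B$. A candidate equal to $\mathbf y'$ is elite unless at least $N_{\rm b}$ of the other candidates lie in $B$. That event forces the whole elite into $B$, whatever the first candidate is, so its probability is at most $\nu_{\mathbf p}(B)$. Thus $\rho W_{\mathbf p}(\mathbf y')\ge1-\nu_{\mathbf p}(B)$, and for large $t$,
$$g_{i,a}(\mathbf p_t)\ge\frac{1-\nu_t(B)}{2\rho}-1.$$
Summing (11) for the set $B$ gives $\sum_{m\le t}\alpha_m\nu_{m-1}(B)\le(\delta+o(1))\Gamma_t$. By Lemma 1,
$$\log p_{t,i}(a)\ge\Big(\frac{1-\delta}{2\rho}-1-o(1)\Big)\Gamma_t\to\infty,$$
which is impossible. As $S$ is one-to-one, $\mathbf y$ is a strict local maximum. □

### 3.4. Fractional exponents

The exponents found so far count bits and do not depend on $\rho$. Both properties can fail when $S$ has plateaus.

**Theorem 5.** *For each integer $k\ge2$ there is an objective function on $n=k+2$ bits, with a unique optimum and no other strict local maximum, that has the following property. If $k\rho\ge1$ and $\alpha_t=c/(t+1)$ with $0<c<1$, then Algorithm 1 is reliable if and only if*
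$$\sum_tR_t^{k\rho}=\infty,\qquad\text{that is,}\qquad c\le\frac{N}{kN_{\rm b}}.$$

**Proof.** Define
$$S'(\mathbf x)=\begin{cases}2&\text{if }x_1=x_2=1,\\1&\text{if }x_1=x_2=0\text{ or }\mathbf x=(1,0,\dots,0),\\0&\text{otherwise.}\end{cases}$$
Let $S$ agree with $S'$ except at $\mathbf z=(0,1,\dots,1)$, where $S(\mathbf z)=3$. Every vector of value 1 or 2 has a neighbour of equal value, so $\mathbf z$ is the only strict local maximum. The runs on $S$ and $S'$ can be coupled to agree until $\mathbf z$ is first drawn. It is therefore enough to decide whether the run on $S'$ generates $\mathbf z$ almost surely.

Write $d=k\rho$, $q=p_1$, $r=p_2$ and $u=\prod_{j\ge3}(1-p_j)$. Let $W_0\le W_1\le W_2$ be the values of $W_{\mathbf p}$ on the three levels of $S'$. By (4),
$$\begin{aligned}
g_{1,1}&=(1-q)\Delta,\qquad g_{1,0}=-q\Delta,\\
g_{2,1}&=qW_2+(1-q)W_0-1,\\
g_{j,1}&=-q(1-r)u(W_1-W_0),\qquad j\ge3,
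\end{aligned}\tag{12}$$
where $\Delta=r(W_2-W_0)-(1-r)(1-u)(W_1-W_0)$. Condition (3) holds, and both $R_t$ and $e^{-\Gamma_t}$ are of order $t^{-c}$.

*Suppose that $cd\le1$.* Consider
$$V(\mathbf p)=\log(1-q)+q+d\log r+\sum_{j\ge3}\log p_j.$$
By Lemma 1, $V(\mathbf p_t)-\sum_{m\le t}\alpha_mh(\mathbf p_{m-1})$ is almost surely bounded, where
$$h=-q^2\Delta+d\,g_{2,1}+k\,g_{3,1}.$$
Level 2 has mass $\phi=qr$, and level 1 has mass at least $(1-r)u$. Since the weights have mean 1, we have $(1-r)uW_1\le1-\phi W_2$. Also $q^2\Delta\le q\phi W_2$. Substituting from (12) gives
$$h+d\ge q\big[(k\rho+(k-1)\phi)W_2-k\big]\ge qk\big[(\rho+(1-\rho)\phi)W_2-1\big]\ge0.$$
The second inequality uses $k\rho\ge1$, and the third is (9) applied to level 2. Since $d\ge1$, we have $\log f(\mathbf z;\mathbf p)\ge V(\mathbf p)-1$. Hence $\inf_tt^{cd}f(\mathbf z;\mathbf p_t)>0$ almost surely, and $\mathbf z$ is generated with probability 1.

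*Suppose that $cd>1$.* Choose $0<\lambda<\bar q<\rho$ with $ck\lambda>1$. At $\mathbf p=(\bar q,0,\dots,0)$, all the mass lies on level 1, so $(W_0,W_1,W_2)=(0,1,1/\rho)$. At this point $g_{2,1}=\bar q/\rho-1<0$, and $g_{j,1}=-\bar q$ for $j\ge3$. By continuity, there are $\beta\in(0,\lambda]$ and $\eta\in(0,1)$ such that $g_{2,1}\le-\beta$ and $g_{j,1}\le-\lambda$ $(j\ge3)$ on
$$U=\{\mathbf p:|p_1-\bar q|\le\eta,\ p_2,\dots,p_n\le\eta\}.$$
Moreover, $|\Delta|\le(p_2+\dots+p_n)/\rho$ everywhere.

Let $H_s$ be the event that, at each iteration $t\le s$, all candidates equal $(1,0,\dots,0)$ if $p_{t-1,1}<\bar q$, and all equal $\mathbf 0$ otherwise. This event has positive probability and determines $\mathbf p_s$. On it, $p_{s,j}\le R_s$ for $j\ge2$. Also $p_{s,1}\to\bar q$ as $s\to\infty$, because $\alpha_t\to0$ and $\Gamma_t\to\infty$.

Take $s$ large and condition on $H_s$. By Markov's inequality, with probability at least $1/2$ all the errors in Lemma 1 are at most $\eta/3$ in modulus for all $t\ge s$. On this event, if $\mathbf p_s,\dots,\mathbf p_{t-1}\in U$, then
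$$p_{t,2}\le2R_se^{-\beta(\Gamma_t-\Gamma_s)},\qquad p_{t,j}\le2R_se^{-\lambda(\Gamma_t-\Gamma_s)}\quad(j\ge3),$$
and
$$|p_{t,1}-p_{s,1}|\le\frac\eta3+\frac{2nR_s}\rho\sum_{m>s}\alpha_me^{-\beta(\Gamma_{m-1}-\Gamma_s)}\le\frac\eta3+\frac{2ne^\beta}{\rho\beta}R_s.$$
For large $s$ these bounds imply $\mathbf p_t\in U$, so by induction they hold for all $t\ge s$.

Let $\tau$ be the first $t\ge s$ at which $p_{t,j}>2e^{-\lambda\Gamma_t}$ for some $j\ge3$. Since $R_s\le e^{-\lambda\Gamma_s}$, we have shown that $\mathbb P(\tau=\infty\mid H_s)\ge1/2$. Given $H_s$, the probability of drawing $\mathbf z$ at an iteration $t$ with $s<t\le\tau$ is at most $N2^k\sum_{t\ge s}e^{-k\lambda\Gamma_t}$. This tends to zero as $s\to\infty$, because $ck\lambda>1$. Hence, with positive probability, $\mathbf z$ is never generated. □

## 4. Discussion and conclusion

For the problems in Theorem 3, the sequence $\alpha_t=c/(t+1)$ is reliable exactly when $c\le1/L$. With positive weights and a unique optimum, case (a) includes the knapsack, independent set, matching, set cover and vertex cover problems. For a packing problem, the strict local maxima are the maximal feasible solutions. If these have at most $r\ge1$ elements, then $L\le2r$, so $c=1/(2r)$ is reliable however many items there are.

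In case (b), again with a unique optimum, $L$ can often be found without solving the problem. For an $M\times M$ assignment problem with $M\ge2$, we have $n=M^2$ and $L=2M$. For the travelling salesman problem on a complete graph with $M\ge5$ cities, encoded by edges, every tour is edge-disjoint from some other tour, so again $L=2M$.

These values quantify the conflict between reliability and fast convergence noted in [1]. By (2), $\mathbf p_t$ cannot approach a vertex of the cube faster than order $R_t$. By the argument leading to (6), if $R_t\to0$ then it approaches any given strict local maximum at this rate with positive probability. In the setting of Theorem 3, the fastest power law compatible with reliability is thus $t^{-1/L}$, whereas the sufficient condition of [1] allows only $t^{-1/n}$.

It is also remarked in [1] that the smoothing sequence outweighs the other parameters in the limit. Theorem 3 confirms this for the problems it covers, while Theorem 5 shows that there are exceptions. With $k=N=100$ and $\alpha_t=1/(5(t+1))$, the algorithm is reliable for $N_{\rm b}=5$ but not for $N_{\rm b}=6$. By varying $k$ and $\rho$, one obtains every rational number greater than 1 as a critical exponent.

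Several questions remain. When $D>\ell$ and $\rho$ has a moderate value, Theorems 1 and 2 give only bounds. Max-cut, with one vertex fixed and distinct cut weights, is covered by Theorem 4, but the elite fraction required there is far too small for practical use. We have not determined the exponent for packing problems with several optima, and we do not know whether the reliable values of $c$ always form an interval. Finally, our results concern whether an optimum is ever generated, and estimating the waiting time at the critical rate would require further work.

## References

[1] A. Costa, O.D. Jones, D. Kroese, Convergence properties of the cross-entropy method for discrete optimization, Oper. Res. Lett. 35 (2007) 573–580.

[2] C. González, J.A. Lozano, P. Larrañaga, Analyzing the population based incremental learning algorithm by means of discrete dynamical systems, Complex Systems 12 (2000) 465–479.

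[3] W.J. Gutjahr, ACO algorithms with guaranteed convergence to the optimal solution, Inform. Process. Lett. 82 (2002) 145–153.

[4] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

[5] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, Cambridge, 1998.

[6] M. Höhfeld, G. Rudolph, Towards a theory of population-based incremental learning, in: Proceedings of the IEEE International Conference on Evolutionary Computation, 1997, pp. 1–5.

[7] M.S. Krejca, C. Witt, Theory of estimation-of-distribution algorithms, arXiv:1806.05392, 2018.

[8] D. Lamberton, G. Pagès, P. Tarrès, When can the two-armed bandit algorithm be trusted?, Ann. Appl. Probab. 14 (2004) 1424–1454.

[9] L. Margolin, On the convergence of the cross-entropy method, Ann. Oper. Res. 134 (2005) 201–214.

[10] Y. Ollivier, L. Arnold, A. Auger, N. Hansen, Information-geometric optimization algorithms: a unifying picture via invariance principles, J. Mach. Learn. Res. 18 (18) (2017) 1–65.

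[11] R.Y. Rubinstein, D.P. Kroese, The Cross-Entropy Method, Springer, New York, 2004.

[12] N. Sidorova, Time-dependent Pólya urn, arXiv:1807.04844, 2018.

[13] D. Williams, Probability with Martingales, Cambridge University Press, Cambridge, 1991.

[14] Z. Wu, M. Kolonko, Asymptotic properties of a generalized cross-entropy optimization algorithm, IEEE Trans. Evol. Comput. 18 (2014) 658–673.
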